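\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont,bm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=26mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem*{conR}{Condition (R)}
\newtheorem*{conD}{Condition (D)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Limits of spatio-temporal point processes of exceedances\\ under asymptotic dissociation}
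\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the possible limits of spatio-temporal point processes of exceedances when two groups of extremes are only required to be asymptotically independent if they are separated both in time and in space. Exceedances are defined by arbitrary site-dependent risk functionals. We assume that the mean measures converge to a Radon measure that charges no single time or site, but we need no stationarity, regular variation, anti-clustering or exchangeability. Every subsequential limit then consists of a Poisson process of storms, an independent Poisson process of hot spots, and points created where a storm hits a hot spot. This follows from a representation theorem for point processes whose points have up to $k$ coordinates. If the intensity is $\sigma$-finite and there are no fixed coordinates, such a process is independent over disjoint sets of coordinates if and only if it is a Poisson $U$-statistic of order at most $k$ in which two points share a coordinate exactly when they share a Poisson point.
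\end{abstract}

\section{Introduction}

Where and when extreme events occur matters as much for risk assessment as how large they are. For hazards such as wildfires, the occurrences are described by point processes in space and time \citep{koh}. Models for environmental extremes often contain effects that belong to a site and persist over the whole record \citep{cooley}, while a single weather system may affect many sites at once. Recent models also distinguish tail dependence at a common site or a common time from tail dependence between observations that share neither \citep{li}. One would like asymptotic theory to say which point process models are appropriate in such situations.

For a stationary time series, the answer is classical. The point processes
$$\sum_{t=1}^n \delta_{t/n}\one\{X_t>u_n\}, \quad n\ge1,$$
have a Poisson limit under mixing and local dependence conditions \citep{leadbetter}, and \citet{hhl} proved that mixing alone forces every limit to be compound Poisson. Behind this lies the description of point processes with independent increments as Poisson processes of clusters, see \citet{kingman}. Under regular variation, the clusters are known explicitly, both for time series \citep{davishsing,basraksegers} and for weakly dependent random fields \citep{basrakplaninic}. \citet{fo} introduced site-dependent risk functionals $r^{(s)}$ and the spatio-temporal processes
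\begin{equation}\label{eq:fo}
\sum_{s\in\cS}\sum_{t=1}^n\delta_{(t/n,s,a_n^{-1}\bm X_t)}\one\{r^{(s)}(\bm X_t)>a_nu\}, \quad n \ge 1.
\end{equation}
For a fixed finite set $\cS$ of sites, they obtain a Poisson cluster limit from stationarity, regular variation, mixing in time and anti-clustering.

All these results rest on the asymptotic independence of distant blocks of observations. When the number of sites grows and a few random sites are persistently prone to extremes, distant times need not be independent. When storms cover the domain, distant sites need not be independent either. What remains plausible is independence between two groups of observations that are separated in time \emph{and} in space. For arrays, this property is called dissociation \citep{mcginley}.

Sufficient conditions for Poisson limits of dissociated rare events were given by \citet{silverman} and \citet{barbour}. Other limits have been described under additional structure. \citet{bmm} treat quadratic forms in independent Bernoulli variables. \citet{kallenberg90} represents the random measures in the plane that are exchangeable, that is, invariant in law under rearrangements of the axes. His representation underlies the graphex models for sparse networks \citep{veitch,borgs} and is the result closest to ours. Exchangeability, however, excludes spatial footprints, seasons and trends. Moreover, a dissociated array need not be a function of independent row and column variables (Remark~\ref{rem:box}). To our knowledge, the limits that are possible under dissociation alone have not been determined.

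We determine them under one further assumption: the mean measures converge to a Radon measure that charges no single time or site. Every subsequential limit is then built from Poisson storms, Poisson hot spots and their pairwise interactions (Theorem~\ref{thm:timesite}). Thus, the latent structure that Kallenberg derives from symmetry is already forced by independence. More generally, we allow dependence along any finite number $k$ of coordinates, such as the tracks of moving storms, and identify the limits as Poisson $U$-statistics of order at most $k$ (Theorem~\ref{thm:limits}). Both results follow from a representation of all dissociated point processes with $\sigma$-finite intensity and no fixed coordinates (Theorem~\ref{thm:structure}), whose case $k=1$ is the classical theorem on independent increments. Like the theorem of \citet{hhl}, these results describe the class of limits and do not assert convergence of the whole sequence.

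The paper is organized in three further sections. Section~\ref{sec:prelim} defines dissociated point processes and Poisson $U$-statistics. In Section~\ref{sec:main}, we state the theorems, deduce criteria for a Poisson cluster limit and give examples. All proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $\XX$ and $\VV$ be standard Borel spaces and let $\pi_1,\ldots,\pi_k:\XX\to\VV$ be measurable. We call the elements of $c(x)=\{\pi_1(x),\ldots,\pi_k(x)\}$ the \emph{coordinates} of $x$, and we say that two points \emph{meet} if they have a coordinate in common. The coordinates specify where long-range dependence is allowed. For a point $x=(t,s,e)$ consisting of a time, a site and a mark, natural choices are:
\begin{itemize}
\item $c(x)=\{t\}$, which corresponds to mixing in time;
\item $c(x)=\{t,s\}$, with $\VV$ the disjoint union of the time axis and the spatial domain. We call this the \emph{time--site case};
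\item $c(x)=\{t,s,s-v_1t,\ldots,s-v_{k-2}t\}$ for sites in $\RR^d$, each entry lying in its own component of $\VV$. This also allows for storms moving with velocities $v_1,\ldots,v_{k-2}$.
\end{itemize}

Let $N$ be a point process on $\XX$, possibly with multiple points, whose intensity measure $\lambda=\EE N$ is $\sigma$-finite. We fix Borel sets $\XX_m\uparrow\XX$ with $\lambda(\XX_m)<\infty$ and regard $N$ as a random element of the standard Borel space of counting measures that are finite on every $\XX_m$. The points of such measures can be enumerated measurably \citep[Section~6.1]{last}. We say that $N$ has \emph{no fixed coordinates} if $\lambda(\{x:v\in c(x)\})=0$ for all $v\in\VV$. For a Borel set $A\subset\VV$, let $N_A$ be the restriction of $N$ to $\{x:c(x)\subset A\}$. We call $N$ \emph{dissociated} if $N_A$ and $N_{A^c}$ are independent for every $A$. In the time--site case, this means that the points in $I\times J$ are independent of those in $I^c\times J^c$.

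Next, let $\Pi$ be a Poisson process on $(0,1)$ with a diffuse $\sigma$-finite intensity $\mu$. Given $\Pi$, let $U_J$, $J\subset\Pi$, $2\le|J|\le k$, be independent and uniform on $(0,1)$. For measurable maps $F_1,\ldots,F_k$ into the counting measures on $\XX$ and $O=\{a_1<\cdots<a_j\}\subset\Pi$, put
$$\xi_O=F_j\big(a_1,\ldots,a_j,(U_J)_{J\subset O,\,|J|\ge2}\big).$$
In analogy to the real-valued notion in \citet{reitzner}, we call a point process with the law of
\begin{equation}\label{eq:ustat}
\sum_{O\subset\Pi,\ 1\le|O|\le k}\xi_O
\end{equation}
a \emph{Poisson $U$-statistic} of order at most $k$. We call it \emph{admissible} if the representation can be chosen such that, almost surely,
\begin{equation}\label{eq:adm}
\text{a point of $\xi_O$ meets a point of $\xi_{O'}$}\quad\Longleftrightarrow\quad O\cap O'\neq\emptyset,
\end{equation}
for all $O,O'$ and all choices of the two points. If only terms with $|O|=1$ are present, \eqref{eq:ustat} is a Poisson cluster process.

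We will use two facts about exchangeability. First, if $(q_i)$ is an exchangeable sequence in $[0,1]$, then, by de Finetti's theorem, its averages along any fixed infinite subsequence converge almost surely to one and the same limit $\bar q$. As $\EE[q_1\one\{\bar q=0\}]=\EE[\bar q\one\{\bar q=0\}]=0$, we have
\begin{equation}\label{eq:definetti}
\bar q>0\quad\text{almost surely on }\{q_1>0\}.
\end{equation}
The second is the theorem of \citet{aldous} and \citet{hoover}, see Theorem~7.22 and Lemma~7.35 in \citet{kallenberg05}. Let $\zeta_J$, $J\subset\NN$, $1\le|J|\le k$, be random elements of a standard Borel space. Suppose that their joint law is invariant under finite permutations of $\NN$ and that the subarrays belonging to disjoint subsets of $\NN$ are independent. Then there are measurable maps $F_j$ and independent uniform variables $U_J$ such that
\begin{equation}\label{eq:ah}
(\zeta_J)_J=_d\big(F_{|J|}((U_{J'})_{\emptyset\ne J'\subset J})\big)_J .
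\end{equation}
Here, the elements $i$ of $J$ may be listed in the order of increasing $U_{\{i\}}$.

\section{Point process convergence}\label{sec:main}

Our limit theorems are based on the following representation.

\begin{thm}\label{thm:structure}
A point process with $\sigma$-finite intensity and no fixed coordinates is dissociated if and only if it is an admissible Poisson $U$-statistic of order at most $k$.
\end{thm}

We do not know whether the assumption of a $\sigma$-finite intensity can be dropped. No moments of higher order are required.

Now let the spatial domain $\cS$ and the mark space $E$ be locally compact separable metric spaces, and put $\XX=[0,1]\times\cS\times E$. We assume that $\VV$ is Polish and that $\pi_1,\ldots,\pi_k$ are continuous. For each $n$, let $\cS_n\subset\cS$ be finite, and let $\bm X_1,\ldots,\bm X_n$ be observations with values in an arbitrary measurable space. They may depend on $n$ and may include covariates. Given measurable risk functionals $r_n^{(s)}$, measurable $E$-valued marks $\ell_n^{(s)}$ and thresholds $u_n$, we generalize \eqref{eq:fo} to
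\begin{equation}\label{eq:Nn}
N_n=\sum_{s\in\cS_n}\sum_{t=1}^n\delta_{(t/n,\,s,\,\ell_n^{(s)}(\bm X_t))}\one\{r_n^{(s)}(\bm X_t)>u_n\}, \quad n\ge1.
\end{equation}
Weak convergence refers to the vague topology. We write $\Psi_{N}(f)=\EE\exp(-\int f\,\dd N)$ for the Laplace functional and $C_K^+(\XX)$ for the non-negative continuous functions with compact support. The first of our two conditions says that exceedances are rare and spread out. The second is asymptotic dissociation.

\begin{conR}
The mean measures $\EE N_n$ converge vaguely to a Radon measure $\lambda_0$ with $\lambda_0(\{x:v\in c(x)\})=0$ for all $v\in\VV$.
\end{conR}

\begin{conD}
If $f,g\in C_K^+(\XX)$ and no point of the support of $f$ meets a point of the support of $g$, then
$$\Psi_{N_n}(f+g)-\Psi_{N_n}(f)\Psi_{N_n}(g)\stackrel{n\to\infty}{\longrightarrow}0.$$
\end{conD}

\begin{rem}
Condition (M) of \citet{fo} asks that the Laplace functional factorize asymptotically over time blocks of length $o(n)$. If the supports of $f$ and $g$ have no time in common, then eventually no block touches both. Hence (M) implies (D) whenever time is one of the coordinates. Their fixed finite domain is covered by the choice $c(x)=\{t\}$. In the time--site case, (D) is much weaker than (M): it allows dependence at a common site over the whole record, as well as dependence at a common time over the whole domain.
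\end{rem}

\begin{thm}\label{thm:limits}
\begin{enumerate}
\item[(i)] Let Condition (R) hold. Then $(N_n)$ is relatively compact in distribution, and Condition (D) holds if and only if every subsequential limit is an admissible Poisson $U$-statistic of order at most $k$.
\item[(ii)] Every admissible Poisson $U$-statistic on $\XX$ with Radon intensity and no fixed coordinates is the weak limit of a sequence of the form \eqref{eq:Nn} that satisfies (R) and (D).
\end{enumerate}
\end{thm}

In the time--site case, the limits take an explicit form.

\begin{thm}\label{thm:timesite}
Consider the time--site case and let Condition (R) hold. Then Condition (D) holds if and only if every subsequential limit $N$ of $(N_n)$ can be written as
\begin{equation}\label{eq:three}
N=_d\sum_i\delta_{T_i}\otimes G(a_i)+\sum_j\delta_{S_j}\otimes H(b_j)+\sum_{i,j}\delta_{(T_i,S_j)}\otimes F(a_i,b_j,U_{ij}),
\end{equation}
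with factors arranged in the order time, site, mark. Here,
\begin{itemize}
\item $\{(T_i,a_i)\}$ and $\{(S_j,b_j)\}$ are independent Poisson processes on $[0,1]\times(0,1)$ and $\cS\times(0,1)$ whose $\sigma$-finite intensities charge no single time or site;
\item the $U_{ij}$ are uniform on $(0,1)$ and independent of each other and of both processes;
\item $G$, $H$ and $F$ are measurable maps into the counting measures on $\cS\times E$, $[0,1]\times E$ and $E$, respectively.
\end{itemize}
Every process \eqref{eq:three} with Radon intensity and no fixed coordinates occurs as such a limit.
\end{thm}

The first sum in \eqref{eq:three} consists of \emph{storms}, which occupy one time and an arbitrary pattern of sites. It contains the usual Poisson cluster limits. The second sum consists of \emph{hot spots}, which occupy one site and an arbitrary pattern of times. The third consists of compound events caused by one storm and one hot spot together. The two intensities need not be product measures, so all three terms may depend on $T_i$ and $S_j$ in any measurable way.

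The terms of higher order cannot be small in every respect. This gives simple criteria under which the familiar limits survive although only (D) is assumed.

\begin{cor}\label{cor:cluster}
Let Conditions (R) and (D) hold, and let $N$ be a subsequential limit of $(N_n)$.
\begin{enumerate}
\item[(a)] If $N$ is not a Poisson cluster process, there are a compact set $K$ and $C<\infty$ such that
$$\PP(N(K)\ge x)\ge\exp(-C\sqrt x\log x)\quad\text{for all large }x.$$
In particular, $N$ is a Poisson cluster process if, for every compact $K$, there is $\gamma>1/2$ with $\sup_n\EE\exp(N_n(K)^\gamma)<\infty$.
\item[(b)] In the time--site case, suppose that, for some $r$, almost surely there are no $r$ times and $r$ sites such that $N$ has points at all $r^2$ combinations. Then the third sum in \eqref{eq:three} vanishes.
\item[(c)] In the time--site case, suppose that, for all compact $K$ and $\varepsilon>0$,
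$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\PP\big(N_n\text{ has two points in $K$ with }|t-t'|>\varepsilon,\ \operatorname{dist}(s,s')<\delta\big)=0 .$$
Then $N$ is a Poisson process of clusters, each of which occupies a single time.
\end{enumerate}
\end{cor}

The results also apply to the classical setting of dissociated indicators.

\begin{cor}\label{cor:indicators}
For each $n$, let $B_{n,e}$ be events indexed by the $k$-element subsets $e$ of a finite set $V_n$. Assume that $(B_{n,e})_{e\subset A}$ and $(B_{n,e})_{e\subset V_n\setminus A}$ are independent for every $A\subset V_n$, that $\sum_e\PP(B_{n,e})$ is bounded, and that $\max_{v}\sum_{e\ni v}\PP(B_{n,e})\to0$. Then every limit law of $\sum_e\one_{B_{n,e}}$ is the law of the total mass of a Poisson $U$-statistic of order at most $k$.
\end{cor}

\begin{exa}
Let $\cS_n$ be a regular grid of $m_n\to\infty$ sites in $[0,1]^d$. Let the hazard be $R_tW_t(s)$, where the $R_t$ are $\alpha$-Pareto and the $W_t$ are identically distributed continuous fields with values in $(0,1]$. Let site $s$ have a $\beta$-Pareto exposure $V_s$, and let all these variables be independent. We take the loss $V_sR_tW_t(s)$ as the risk, $u_n=n^{1/\alpha}m_n^{1/\beta}$ as the threshold and $n^{-1/\alpha}R_tW_t(s)\in E=(0,\infty)$ as the mark. In the time--site case, (D) holds with exact factorization, and (R) holds with $\lambda_0=\EE[W_1(s)^\alpha]\,\alpha x^{\beta-\alpha-1}\dd t\,\dd s\,\dd x$. Poisson convergence of the large $R_t$ and $V_s$ and the continuous mapping theorem give the limit
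$$\sum_{i,j}\delta_{(T_i,S_j,\Gamma_i^{-1/\alpha}W_i(S_j))}\one\big\{\Gamma_i^{-1/\alpha}W_i(S_j)\,\Delta_j^{-1/\beta}>1\big\}.$$
Here, $(\Gamma_i)$ and $(\Delta_j)$ are unit rate Poisson processes on $(0,\infty)$, the $T_i$ and $S_j$ are uniform, and all are independent. This limit consists of compound events only, and in general it is not exchangeable.
\end{exa}

\begin{exa}
Local conditions do not detect the third sum. Let $X_t(s)=\min(R_t,V_s)$, $t,s\in\mathbb{Z}$, with independent unit Pareto variables. This field is stationary, and $n^2\PP(X_0(0)>n)=1$. Given an exceedance of $n$ at the origin, another one occurs within distance $r_n=o(n)$ with probability at most $4r_n/n\to0$. Nevertheless, the rescaled exceedance positions in $\{1,\ldots,n\}^2$ converge to the Cartesian product of two independent Poisson processes.
\end{exa}

\begin{rem}\label{rem:box}
The latent variables in \eqref{eq:three} need not exist before the limit is taken. This is shown by the correlations of \citet{popescu}, arranged as in \citet{fritz}. Let $x,y,a$ be independent fair bits, let $b=a+xy \bmod 2$, and put $Y_{11}=x$, $Y_{12}=(x,a)$, $Y_{21}=y$, $Y_{22}=(y,b)$. This array is dissociated. Suppose that $Y_{ts}=f_{ts}(A_t,B_s,U_{ts})$ with independent arguments. Then $x$ is a function of $A_1$, since $Y_{11}$ and $Y_{12}$ are independent given $A_1$. Likewise, $y$ is a function of $A_2$. Given $B_2$, the pairs $(x,a)$ and $(y,b)$ are therefore independent, with $x$ and $y$ still fair. So there are bits with $a_x+b_y=xy \bmod 2$ for all four values of $(x,y)$. Adding these equations gives $0=1$.
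\end{rem}

\section{Proofs of the theoretical results}\label{sec:proofs}

Most of this section concerns the ``only if'' part of Theorem~\ref{thm:structure}. The difficulty is that $N$ does not show its Poisson points: for example, a hot spot may stay invisible because no storm has hit it. We therefore enlarge $N$ by infinitely many points drawn from its Palm distributions. They reveal the hidden points, and the order in which they are drawn supplies the exchangeability that $N$ lacks. In all lemmas, $N$ is a dissociated point process with $\sigma$-finite intensity $\lambda\ne0$ and no fixed coordinates.

For a point process $M$, let $c(M)$ be the set of coordinates of its points. A \emph{$p$-coloring} makes each element of $c(M)$ red with probability $p$ and blue otherwise, independently given $M$. It is \emph{fair} if $p=1/2$. We write $M^\rr$ and $M^\bb$ for the points all of whose coordinates are red and blue, respectively, and we call $M^\rr$ the \emph{$p$-thinning} of $M$.

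\begin{lem}\label{lem:color}
For every $p$-coloring, $N^\rr$ and $N^\bb$ are independent.
\end{lem}

\begin{proof}
Take a refining sequence of finite Borel partitions of $\VV$ that separates points. Let $A_n$ be the union of a random set of cells of the $n$th partition, each chosen independently with probability $p$. If $N'$ is an independent copy of $N$, conditioning on $A_n$ gives
$$(N_{A_n},N_{A_n^c})=_d(N_{A_n},N'_{A_n^c}).$$
Since there are no fixed coordinates, $c(N)$ and $c(N')$ are almost surely disjoint. The points of $N$ and $N'$ in $\XX_m$ have finitely many coordinates, and these lie in distinct cells with probability tending to one. Restricted to $\XX_m$, the left-hand side therefore converges in total variation to $(N^\rr,N^\bb)$, and the right-hand side to an independent pair.
\end{proof}

The next lemma shows that thinning loses no information. For independent thinning of points, this is classical.

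\begin{lem}\label{lem:thin}
Let $M$ and $M'$ be almost surely finite point processes whose points have at most $k$ coordinates, and let $p\in(0,1]$.
\begin{enumerate}
\item[(a)] If the $p$-thinnings of $M$ and $M'$ have the same law, then $M=_dM'$.
\item[(b)] If $c(M)\cap c(M')=\emptyset$ almost surely and the two $p$-thinnings are independent, then $M$ and $M'$ are independent.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a finite family $\cE$ of sets of size at most $k$, let $\varphi_\cE(q)$ be the probability that no member of $\cE$ is entirely red in a $q$-coloring. This is a polynomial in $q$. The open set
$$\{q\in\mathbb{C}:\ (|q|+|1-q|)^j-|q|^j<1\text{ for }j=1,\ldots,k\}$$
contains $(0,1]$. Let $\Omega$ be the connected component containing this interval. We show that $|\varphi_\cE|\le1$ on $\Omega$ by induction on $|\bigcup\cE|$. If $\cE=\emptyset$, then $\varphi_\cE=1$, and if $\emptyset\in\cE$, then $\varphi_\cE=0$. Otherwise, pick $e\in\cE$ and condition on its red subset $u$:
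$$\varphi_\cE(q)=\sum_{u\subsetneq e}q^{|u|}(1-q)^{|e|-|u|}\varphi_{\cE_u}(q),\qquad \cE_u=\{e'\setminus e:\ e'\in\cE,\ e'\cap e\subset u\}.$$
The moduli of the coefficients sum to $(|q|+|1-q|)^{|e|}-|q|^{|e|}<1$, which completes the induction.

Given a measurable $f\ge0$, select each point $x$ of $M$ independently with probability $1-e^{-f(x)}$, and let $\cE$ be the family of coordinate sets of the selected points. Then $\EE\varphi_\cE(q)$ is the Laplace functional at $f$ of the $q$-thinning of $M$. By the uniform bound, it is analytic on $\Omega$. For $q\le p$, a $q$-thinning is a $(q/p)$-thinning of a $p$-thinning. Hence the analytic functions belonging to $M$ and $M'$ agree on $(0,p]$, and so they agree at $q=1$.

(b) Place $M$ and $M'$, together with their coordinates, on disjoint copies of the underlying spaces. Then apply (a) to this pair and to an independent pair with the same marginal laws.
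\end{proof}

Fix a measurable $w:\XX\to(0,\infty)$ with $\int w\,\dd\lambda=1$. For $n\ge0$, define a measure $P_n$ on tuples $(x_1,\ldots,x_n,\eta)$ by
$$P_n[\Phi]=\EE\int^*\Phi(x_1,\ldots,x_n,N)\prod_{l=1}^nw(x_l)\,N(\dd x_l),$$
where the star restricts the integral to tuples in which no two points meet. Note that $P_n$ is symmetric in $x_1,\ldots,x_n$. Let $P_{i,j}$ be $P_{i+j}$ combined with the following coloring of $c(\eta)$: the coordinates of $x_1,\ldots,x_i$ are red, those of $x_{i+1},\ldots,x_{i+j}$ are blue, and all others are $p$-colored, where $0<p<1$.

\begin{lem}\label{lem:palm}
\begin{enumerate}
\item[(a)] Each $P_n$ is a probability measure.
\item[(b)] Under $P_{i,j}$, the tuples $(x_1,\ldots,x_i,\eta^\rr)$ and $(x_{i+1},\ldots,x_{i+j},\eta^\bb)$ are independent.
\item[(c)] Deleting $x_{n+1}$ and all points of $\eta$ that meet $x_{n+1}$ maps $P_{n+1}$ to $P_n$.
\end{enumerate}
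\end{lem}

\begin{proof}
For a $p$-coloring of $N$ and measurable $\Phi,\Phi'\ge0$, put
$$\Sigma=\int^*\Phi(x_1,\ldots,x_i,N^\rr)\prod_{l=1}^i\frac{w(x_l)}{p^{|c(x_l)|}}\,N^\rr(\dd x_l),$$
and define $\Sigma'$ in the same way from $\Phi'$, $j$, $1-p$ and $N^\bb$. A red point never meets a blue one. Moreover, the denominators multiply to the probability that a given tuple of non-meeting points receives the prescribed colors. Hence
$$\EE[\Sigma\Sigma']=P_{i,j}\big[\Phi(x_1,\ldots,x_i,\eta^\rr)\,\Phi'(x_{i+1},\ldots,x_{i+j},\eta^\bb)\big].$$
By Lemma~\ref{lem:color}, $\Sigma$ and $\Sigma'$ are independent, so that
\begin{equation}\label{eq:factor}
P_{i,j}[\Phi\Phi']=P_{i,0}[\Phi]\,P_{0,j}[\Phi'].
\end{equation}
As $P_1$ has mass one, the choice $\Phi=\Phi'=1$ gives (a) by induction, and then \eqref{eq:factor} gives (b). For (c), take $i=n$, $j=1$, $\Phi'=1$ and a bounded $\Phi$ that depends on $\eta$ only through its restriction to $\XX_m$, and let $p\uparrow1$.
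\end{proof}

By Lemma~\ref{lem:palm}(c) and Kolmogorov's extension theorem, there are random points $Z_1,Z_2,\ldots$, which we call \emph{probes}, and point processes $\eta_0\le\eta_1\le\cdots$ with the following properties: $(Z_1,\ldots,Z_n,\eta_n)$ has law $P_n$, and $\eta_n$ consists of the points of $\eta_{n+1}$ that do not meet $Z_{n+1}$. We may assume that $N=\eta_0$. Put $\eta_\infty=\sup_n\eta_n$.

The \emph{index set} of a point $y$ of $\eta_\infty$ is $\iota(y)=\{l:y\text{ meets }Z_l\}$. It has at most $k$ elements, since no two probes meet. For $I\subset\NN$, let $\eta^I$ consist of the points with $\iota(y)\subset I$. Then $\eta^{\{1,\ldots,n\}}=\eta_n$. We write $\fP=((Z_l)_{l\ge1},\eta_\infty)$ for the whole system, with the $\sigma$-field generated by the probes and the $\eta_n$. Its law is invariant under finite permutations of the probes.

Let $\fP^{(n)}=((Z_{n+l})_{l\ge1},\eta_\infty)$ be the system in which the first $n$ probes are treated as ordinary points. For measurable $\Phi\ge0$,
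\begin{equation}\label{eq:mecke}
\EE\,\Phi(Z_1,\fP^{(1)})=\EE\int\Phi(y,\fP)\,w(y)\,\eta_0(\dd y).
\end{equation}
Indeed, if $\Phi$ depends on the system only through its $n$th stage, both sides are the same integral with respect to $P_{n+1}$. In particular, the law of $\fP^{(1)}$ is absolutely continuous with respect to that of $\fP$. By iteration, the same holds for every $\fP^{(n)}$.

Define the set of \emph{persistent} coordinates by
$$\cG=\bigcap_{n\ge0}c\big(\eta^{\{n+1,n+2,\ldots\}}\big).$$
It contains $c(N)$, contains no coordinate of a probe, and is unchanged by finite permutations of the probes. The \emph{trace} of a point $y$ of $\eta_\infty$ is $\kappa(y)=c(y)\cap\cG$, and a non-empty trace is called a \emph{core}. In particular, $c(y)$ is a core for every point $y$ of $N$. Cores play a role similar to that of kernels in the delta-system method for set families \citep{furedi}.

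\begin{lem}\label{lem:cores}
Almost surely, the following statements hold.
\begin{enumerate}
\item[(a)] If two points of $\eta_\infty$ have disjoint index sets, their common coordinates lie in $\cG$.
\item[(b)] For every $n$, every core is the trace of a point of $\eta^{\{n+1,n+2,\ldots\}}$.
\item[(c)] If $e,f,g$ are cores with $e\cap g\ne\emptyset$ and $f\cap g=\emptyset$, there is a core $e'$ with $e\cap g\subset e'\subset e\setminus f$.
\end{enumerate}
\end{lem}

\begin{proof}
For disjoint finite sets $L,I_1\subset\NN$, choose $I_2,I_3,\ldots$ of the same size as $I_1$ such that all these sets are disjoint. There are countably many pairs $(L,I_1)$, so we may treat each pair separately.

(a) Let $v$ be the $j$th element in a measurable enumeration of $c(\eta^L)$. The indicators $\one\{v\in c(\eta^{I_i})\}$, $i\ge1$, are exchangeable. If the first equals one, then infinitely many do by \eqref{eq:definetti}, and so $v\in\cG$.

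(b) The trace of a point of $\eta^{I_1}$ is a finite subset of $\cG$. It is therefore contained in $c(\eta^L)$ for some finite $L$ disjoint from $I_1$. Let $e$ be the $j$th finite subset of $c(\eta^L)$, and apply \eqref{eq:definetti} to the exchangeable indicators $\one\{\eta^{I_i}\text{ has a point with trace }e\}$.

(c) We first prove the following claim. If $x,y,z$ are points of $\eta_\infty$ such that $z$ meets $x$ but not $y$, then $\eta_\infty$ has a point $x'$ with
\begin{equation}\label{eq:claim}
c(x)\cap c(z)\subset c(x'),\qquad c(x')\cap c(y)=\emptyset,\qquad c(x')\cap\cG\subset c(x).
\end{equation}
Consider first points $x,y,z$ of $\eta_0$. By \eqref{eq:mecke} and $w>0$, it suffices to prove the claim for the system $\fP^{(1)}$ and $y=Z_1$. In that system, the roles of $\eta_0$ and $\cG$ are played by $\eta_1$ and
$$\cG'=\bigcap_nc\big(\eta^{\{1\}\cup\{n+1,n+2,\ldots\}}\big).$$
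Since $z$ is a point of $\eta_1$ that does not meet $Z_1$, it belongs to $\eta_0$. Thus $c(z)\subset\cG$ and $c(x)\cap c(z)\subset\kappa(x)$. By (b), there is a point $x'$ with $\kappa(x')=\kappa(x)$ and $1\notin\iota(x')$. It has the first two properties in \eqref{eq:claim}. A coordinate of $x'$ that lies in $\cG'$ also belongs to a point whose index set is disjoint from $\iota(x')$, and so it lies in $\cG$ by (a). Hence $c(x')\cap\cG'\subset\kappa(x')\subset c(x)$, as required.

By absolute continuity, the case just proved also applies to $\fP^{(n)}$, whose set of persistent coordinates contains $\cG$. This gives the claim for points of $\eta_n$, and thus for all points of $\eta_\infty$.

Finally, by (b), choose points $x,y,z$ with traces $e,f,g$ such that $\iota(y)\cap\iota(z)=\emptyset$. By (a), $y$ and $z$ do not meet. The trace $e'$ of the point $x'$ in \eqref{eq:claim} has the required properties.
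\end{proof}

We now add the cores to $N$ without destroying the independence in Lemma~\ref{lem:color}.

\begin{lem}\label{lem:levels}
Each core $e$ can be assigned a level $h(e)\in\NN$ such that, almost surely, each level has finitely many cores, and such that the following holds. Let
$$M=N+\sum_{e\text{ core}}\delta_{(e,h(e))},$$
where the point $(e,h(e))$ has coordinate set $e$. Then $M^\rr$ and $M^\bb$ are independent for a fair coloring.
\end{lem}

\begin{proof}
Color the coordinates of the odd probes red, those of the even probes blue, and all other coordinates of $\eta_\infty$ fairly. This induces a fair coloring of $\cG$. By Lemma~\ref{lem:palm}(b), applied to $\eta_{2n}$ for all $n$, the two systems
$$\fP^\rr=((Z_{2l-1})_{l\ge1},\eta_\infty^\rr)\qquad\text{and}\qquad\fP^\bb=((Z_{2l})_{l\ge1},\eta_\infty^\bb)$$
are independent. We will define the levels from $\fP$ in such a way that $\fP^\rr$ determines $M^\rr$ and $\fP^\bb$ determines $M^\bb$.

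Call a coordinate \emph{free} if it is neither persistent nor a coordinate of a probe. For $I\subset\NN$ with $|I|=m\ge1$, let $B_I(e)$ be the event that $\eta^I$ has a point in $\XX_m$ with trace $e$ whose free coordinates are all red. Put $q_I(e)=\PP(B_I(e)\mid\fP)$. Replacing red by blue does not change $q_I(e)$.

For each $m$, fix disjoint sets $I_1,I_2,\ldots$ of size $m$ such that all elements of $I_i$ have the parity of $i$. Let $L$ be finite and let $e$ be the $j$th finite subset of $c(\eta^L)$. After the finitely many $I_i$ that intersect $L$ are omitted, $(q_{I_i}(e))_i$ is exchangeable. Therefore, for every core $e$, the averages of $q_{I_i}(e)$ over odd $i$ and over even $i$ converge to a common limit $p_m(e)$.

If $e=\kappa(y)$, choose $m$ and $I\supset\iota(y)$ with $|I|=m$ and $y\in\XX_m$. Then $q_I(e)\ge2^{-k}$, and $L$ can be taken disjoint from $I$. Placing $I$ in front of those $I_i$ that avoid $I\cup L$ and using \eqref{eq:definetti}, we obtain $p_m(e)>0$. So we can define
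$$h(e)=\min\{m+j:\ m,j\in\NN,\ p_m(e)>1/j\}.$$

Suppose that $d$ distinct cores satisfy $p_m(e)>1/j$. The sum of $q_{I_i}(e)$ over these cores is at most $\min\{\eta^{I_i}(\XX_m),d\}$, whence
$$\frac1j\le\lim_{n\to\infty}\frac1n\sum_{i=1}^n\min\{\eta^{I_i}(\XX_m)/d,1\}.$$
The right-hand side decreases in $d$, and its expectation $\EE\min\{\eta_m(\XX_m)/d,1\}$ tends to zero. It therefore tends to zero almost surely. Thus each level has finitely many cores.

By Lemma~\ref{lem:cores}(a), the processes $\eta^{I_i}$ have disjoint sets of free coordinates. Hence the events $B_{I_i}(e)$, $i\ge1$, are independent given $\fP$. By the strong law of large numbers, for every red core $e$, the number $p_m(e)$ is the limiting frequency among odd $i$ of the event
\begin{equation}\label{eq:redevent}
\{\eta_\infty^\rr\text{ has a point }y\in\XX_m\text{ with }\iota(y)\subset I_i\text{ and }\kappa(y)=e\}.
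\end{equation}
In particular, every red core is the trace of a red point and is contained in
$$\cG^\rr=\bigcap_nc\big((\eta^{\{n+1,n+2,\ldots\}})^\rr\big)\subset\cG .$$
The trace of a red point $y$ is empty or a red core, so $\kappa(y)=c(y)\cap\cG^\rr$. Now $\fP^\rr$ determines the index sets of the red points, and hence $N^\rr$ and $\cG^\rr$. It thus determines the red cores, the events \eqref{eq:redevent} and the levels of the red cores. So it determines $M^\rr$. The same argument with even $i$ applies to $M^\bb$.
\end{proof}

The next lemma identifies the hidden Poisson points. Call a core \emph{minimal} if it contains no other core. If a minimal core $e$ intersects two cores $f$ and $g$, then $f\cap g\neq\emptyset$, because otherwise Lemma~\ref{lem:cores}(c) would give a core $e'\subsetneq e$. Hence intersecting is an equivalence relation on the minimal cores. We call its classes \emph{sources}. Recorded together with the levels of their members, sources are elements of a standard Borel space.

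For a core $e$, let $O(e)$ be the set of sources that have a member contained in $e$. Members of different sources are disjoint, so $1\le|O(e)|\le k$. Let $\xi_O$ consist of the points $y$ of $N$ with $O(c(y))=O$. Then $N=\sum_O\xi_O$. For a set $Q$ of sources, put
$$\Xi(Q)=\big(Q,(\xi_O)_{O\subset Q,\,1\le|O|\le k}\big).$$

\begin{lem}\label{lem:sources}
\begin{enumerate}
\item[(a)] Two cores $e$ and $g$ intersect if and only if $O(e)\cap O(g)\ne\emptyset$.
\item[(b)] If the sources are divided into sets $Q_1$ and $Q_2$ by independent fair coins, then $\Xi(Q_1)$ and $\Xi(Q_2)$ are independent.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Members of one source intersect, which proves ``if''. Conversely, let $e\cap g\ne\emptyset$. Among the cores contained in $e$ that intersect $g$, choose $e_0$ of the smallest size. A core $f\subsetneq e_0$ would be disjoint from $g$, and Lemma~\ref{lem:cores}(c) would then give a core in $e_0\setminus f$ that intersects $g$. So $e_0$ is minimal. By the same argument, $g$ contains a minimal core that intersects $e_0$. These two minimal cores belong to the same source.

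(b) Let $M_i$ consist of the points $y$ of $M$ with $O(c(y))\subset Q_i$. A core contained in a core of $M_i$ also belongs to $M_i$. Thus the minimal cores of $M_i$ are the members of the sources in $Q_i$, and $M_i$ determines $\Xi(Q_i)$. By (a), $M_1$ and $M_2$ have no common coordinate.

Take a fair coloring, independent of the coins. The process $M_1^\rr$ arises from $M^\rr$ by the following procedure: group the minimal cores of $M^\rr$ into classes, toss a coin for each class, and keep a point if all minimal cores contained in its coordinate set belong to classes assigned to $Q_1$. The process $M_2^\bb$ arises from $M^\bb$ in the same way. No source has both a red and a blue member, so the two procedures use different coins. By Lemma~\ref{lem:levels}, $M_1^\rr$ and $M_2^\bb$ are independent.

Exchanging the colors on $c(M_2)$ shows that $(M_1^\rr,M_2^\rr)=_d(M_1^\rr,M_2^\bb)$. We now apply Lemma~\ref{lem:thin}(b) to the points in $\XX_m$ and the cores of level at most $m$, and let $m\to\infty$. It follows that $M_1$ and $M_2$ are independent.
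\end{proof}

With these lemmas at hand, we turn to the results of Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $N$ be dissociated. The case $\lambda=0$ is trivial, so we may use the construction above. Define the level of a source as the smallest level of its members. Each level has finitely many sources.

We use the classical fact that a finite count is Poisson distributed if a fair binomial split divides it into independent parts. Indeed, if $g$ is its generating function, then $\psi(u)=g(1-u)$ satisfies $\psi(u+u')=\psi(u)\psi(u')$ for $u,u'\in[0,1/2]$. By Lemma~\ref{lem:sources}(b), the number of sources of level $m$ is therefore Poisson distributed with some mean $\mu_m<\infty$.

Choose $\rho_m\in(0,1]$ with $\tau=\sum_m\rho_m\mu_m<\infty$. Keep each source independently, with probability $\rho_m$ if its level is $m$. The set $Q$ of kept sources is finite, and a fair split of $Q$ into $Q_1$ and $Q_2$ still gives independent $\Xi(Q_1)$ and $\Xi(Q_2)$. In particular, $|Q|$ is Poisson distributed with mean $\tau>0$.

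Let $\mathcal L_n$ be the law of $\Xi(Q)$ given $|Q|=n$, with the sources numbered in uniformly random order. Given $|Q_1|=i$ and $|Q_2|=j$, the randomly numbered structures $\Xi(Q_1)$ and $\Xi(Q_2)$ are distributed as the restrictions of $\mathcal L_{i+j}$ to the first $i$ and the last $j$ indices. These two restrictions are therefore independent, and the law of the first does not depend on $j$. Taking $j=0$ shows that this law is $\mathcal L_i$.

Consequently, the laws $\mathcal L_n$ extend to an infinite exchangeable array of sources $o_i$ and measures $\xi_J$, $J\subset\NN$, with independent subarrays on disjoint index sets. By \eqref{eq:ah}, we may write
$$o_i=\phi(U_{\{i\}}),\qquad\xi_J=F_{|J|}\big((U_{J'})_{\emptyset\ne J'\subset J}\big).$$
So $\Xi(Q)$ has the law of the structure that $\phi,F_1,\ldots,F_k$ generate from a Poisson process on $(0,1)$ with intensity $\tau\,\dd a$.

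It remains to undo the thinning. Let $m(a)$ be the level of $\phi(a)$, and let $\Pi$ be a Poisson process with the diffuse $\sigma$-finite intensity $\mu(\dd a)=\tau\rho_{m(a)}^{-1}\,\dd a$. Let $\Xi'$ be the structure generated from $\Pi$. Its sources are distinct, because $o_1\ne o_2$ almost surely. Let $\Xi$ be the structure formed by all sources of $N$. After thinning with the probabilities $\rho_m$, the structures $\Xi$ and $\Xi'$ have the same law.

Restrict both to the sources of level at most $m$, and regard them as finite point processes with points $(O,\xi_O)$ whose coordinates are the sources in $O$. Further thinning shows that their $p$-thinnings agree in law for $p=\min(\rho_1,\ldots,\rho_m)$. Lemma~\ref{lem:thin}(a) and $m\to\infty$ give $\Xi=_d\Xi'$. Hence $N$ has the law of \eqref{eq:ustat}, and \eqref{eq:adm} follows from Lemma~\ref{lem:sources}(a).

Conversely, assume \eqref{eq:ustat} and \eqref{eq:adm}, and fix a Borel set $A\subset\VV$. Let $g_A(a)$ be the expected number of sets $O$ with $a\in O\subset\Pi\cup\{a\}$ and $(\xi_O)_A\ne0$. Consider the triples $(a,O,O')$ with $O\cap O'=\{a\}$, $(\xi_O)_A\ne0$ and $(\xi_{O'})_{A^c}\ne0$. Such sets $O$ and $O'$ use different variables $U_J$. By the multivariate Mecke formula \citep[Theorem~4.4]{last}, the expected number of these triples is $\int g_Ag_{A^c}\,\dd\mu$. By \eqref{eq:adm}, it is zero. Thus, almost surely, only sets $O\subset\{g_A>0\}$ contribute to $N_A$, and only sets $O\subset\{g_A=0\}$ contribute to $N_{A^c}$. These two contributions are independent.
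\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) By (R), $\sup_n\EE N_n(K)<\infty$ for compact $K$, which gives relative compactness. Let $N$ be a subsequential limit. By Fatou's lemma, $\lambda=\EE N\le\lambda_0$. So $\lambda$ is $\sigma$-finite and $N$ has no fixed coordinates.

Assume (D), and let $D,D'\subset\VV$ be disjoint and open. The sets $\{x:c(x)\subset D\}$ and $\{x:c(x)\subset D'\}$ are open. For $f,g\in C_K^+(\XX)$ supported in the first and the second set, respectively, (D) gives $\Psi_N(f+g)=\Psi_N(f)\Psi_N(g)$. Hence $N_D$ and $N_{D'}$ are independent.

Now let $A$ be a Borel set, and let $\nu$ be a finite measure on $\VV$ that dominates all $\lambda\circ\pi_j^{-1}$. Choose increasing compact sets $C_m\subset A$ and $C_m'\subset A^c$ that exhaust $A$ and $A^c$ up to $\nu$-null sets. Since $C_m$ and $C_m'$ have disjoint open neighborhoods, $N_{C_m}$ and $N_{C_m'}$ are independent. They increase almost surely to $N_A$ and $N_{A^c}$. So $N$ is dissociated, and Theorem~\ref{thm:structure} applies.

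Conversely, if every subsequential limit is admissible, then each is dissociated by Theorem~\ref{thm:structure}. For $f,g$ as in (D), let $A$ be the compact set of all coordinates of points in the support of $f$. Then $\int f\,\dd N$ is a function of $N_A$, and $\int g\,\dd N$ is a function of $N_{A^c}$. So the difference in (D) tends to zero along every weakly convergent subsequence, and hence along the whole sequence.

(ii) Let $N$ be the given process. Choose a metric on $\cS$ whose closed balls are compact, and compact sets $K_n\subset\XX$ whose interiors increase to $\XX$. Let $\cS_n$ be a finite $1/n$-net of the projection of $K_n$ to $\cS$. Go through the points of $N$ in $K_n$ in the order of a fixed enumeration of all points of $N$. Move each to a nearest site in $\cS_n$ and to a time $t/n$ within distance $n^{-1/2}$ that has not yet been used. Discard the point if there is no such time. The resulting process $N_n$ has the form \eqref{eq:Nn}, where $\bm X_t$ records the occupied sites at time $t/n$ and their marks.

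Each point of $N$ is kept for all large $n$, and its displacement tends to zero. For $f\in C_K^+(\XX)$, only points in a fixed compact set can be moved into the support of $f$. Hence $\int f\,\dd N_n\to\int f\,\dd N$ almost surely and, by dominated convergence, in mean. This proves weak convergence and (R), and (D) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timesite}]
Under (R) and (D), every subsequential limit $N$ is dissociated, as just shown. We use the representation constructed in the proof of Theorem~\ref{thm:structure}. Each core contains at most one time and at most one site.

The members of a source $o$ intersect pairwise, and we claim that they have a common element. This is clear if there is only one member or if some member is a singleton. Otherwise, up to exchanging times and sites, there are members $\{t,s\}$ and $\{t,s'\}$ with $s\ne s'$. A member without $t$ would have to contain both $s$ and $s'$, which is impossible. Let $v(o)$ be the common element, chosen to be the time if there is a choice.

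Different sources have different elements $v(o)$, and each point of $\xi_O$ has $v(o)$ as a coordinate for every $o\in O$. Divide $\Pi$ into the points $a_i$ for which $T_i=v(\phi(a_i))$ is a time and the points $b_j$ for which $S_j=v(\phi(b_j))$ is a site. This gives two independent Poisson processes. Their intensities charge no single time or site, since the $T_i$ and the $S_j$ are distinct. The terms with $|O|=1$ form the first two sums in \eqref{eq:three}. A term with $|O|=2$ vanishes unless $O=\{a_i,b_j\}$, and then it is concentrated at $(T_i,S_j)$. These terms form the third sum.

Conversely, the restriction of \eqref{eq:three} to $I\times J\times E$ depends only on the storms with $T_i\in I$, the hot spots with $S_j\in J$ and the corresponding $U_{ij}$. So \eqref{eq:three} is dissociated, and the remaining assertions follow from Theorems~\ref{thm:structure} and~\ref{thm:limits}.
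\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
(a) If $N$ is not a Poisson cluster process, then, for some $j\ge2$, terms with $|O|=j$ are non-zero with positive probability. So there are a compact set $K$ and a set $B$ with $0<\mu(B)<\infty$ such that $j$ independent points with law $\mu(\cdot\cap B)/\mu(B)$ give $\xi_O(K)>0$ with some probability $\rho>0$. Given $\Pi(B)=r\ge j$, the fraction of $j$-element sets $O\subset\Pi\cap B$ with $\xi_O(K)>0$ has mean $\rho$. It is thus at least $\rho/2$ with probability at least $\rho/2$. For large $r$, this yields
$$\PP\Big(N(K)\ge\frac\rho2\binom rj\Big)\ge\frac\rho2\,\PP(\Pi(B)=r)\ge\exp(-C'r\log r).$$
As $j\ge2$, taking $r$ of order $\sqrt x$ proves the tail bound. The bound implies $\EE\exp(N(K)^\gamma)=\infty$ for all $\gamma>1/2$. By Fatou's lemma, this contradicts the moment condition for a compact neighborhood of $K$.

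(b) Put $W(a,b)=\PP(F(a,b,U_{11})\ne0)$. If the third sum does not vanish almost surely, there are sets of finite intensity such that $\EE W(a_1,b_1)>0$, where $a_1,\ldots,a_r$ and $b_1,\ldots,b_r$ are drawn independently from the normalized intensities on these sets. Two applications of Jensen's inequality give
$$\EE\prod_{i,j\le r}W(a_i,b_j)\ge\big(\EE W(a_1,b_1)\big)^{r^2}>0.$$
So, with positive probability, all combinations of $r$ distinct times and $r$ distinct sites are occupied.

(c) The set of counting measures with two points in the interior of $K$ that satisfy $|t-t'|>\varepsilon$ and $\operatorname{dist}(s,s')<\delta$ is vaguely open. By the portmanteau theorem, $N$ almost surely has no two points with the same site and different times. By (b) with $r=2$, the third sum vanishes. Each term of the second sum occupies at most one time, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:indicators}]
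Put $d_v=\sum_{e\ni v}\PP(B_{n,e})$ and discard all $v$ with $d_v=0$. Order $V_n$ and let $z_v=\sum_{v'\le v}d_{v'}$. These numbers are distinct and lie in an interval $[0,C]$ that does not depend on $n$. Consider $N_n=\sum_e\one_{B_{n,e}}\delta_{(z_v)_{v\in e}}$ on $[0,C]^k$, with the $k$ components as coordinates in $\VV=[0,C]$. Condition (D) holds with exact factorization. The expected number of points with a coordinate in an interval of length $\delta$ is at most $\delta+\max_vd_v$. Hence every subsequence has a further subsequence along which (R) holds. The proof of Theorem~\ref{thm:limits}(i) does not use the particular form of $\XX$, and the total mass is a continuous functional on a compact space. This proves the assertion.
\end{proof}

\end{document}
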